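\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\add}{\operatorname{add}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}

\title{On the Greedy Algorithm for Two-Sided Weakly Submodular\\Functions over a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman and Ward showed that a bounded submodularity ratio $\gamma$ does not give the greedy algorithm a constant approximation ratio under a matroid constraint. We ask what changes if the upper submodularity ratio $\beta$, which controls the removal of elements, is bounded as well. For every fixed $\beta \in (1,2)$, we show that the worst-case ratio over matroids of rank $k$ is
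\[
\Theta\Bigl(\max\Bigl\{\gamma^{(\beta+1)/2}k^{-1/2},\ \gamma k^{-1+\beta/(\beta^2+1)},\ k^{-\beta^2/(\beta+1)}\Bigr\}\Bigr)\enspace,
\]
uniformly over all $\gamma$ bounded away from $1$. Thus, no $\beta>1$ restores a constant ratio, but every $\beta<2$ gives a polynomial guarantee even when $\gamma=0$. For $\beta \geq 2$, the additional bound gains only a constant factor. We also find the worst-case ratio for linear regression objectives in terms of the smallest eigenvalue. It is of order $k^{-1/2}$ for every fixed eigenvalue bound below $1$.

\medskip
\noindent\textbf{keywords:} submodularity ratio, upper submodularity ratio, matroid constraint, greedy algorithm, forward regression
\end{abstract}

\section{Introduction}

The greedy algorithm builds a solution by repeatedly adding the feasible element of largest marginal value. For a monotone submodular objective and a matroid constraint, it obtains at least half of the optimum~\cite{fisher}. The algorithm is also widely used for objectives that are not submodular. A prominent example is variable selection for linear regression, where it is known as forward regression. To explain its success there, Das and Kempe~\cite{das} introduced the \emph{submodularity ratio} $\gamma$. They proved a guarantee of $1-e^{-\gamma}$ under a cardinality constraint, and showed that for regression, $\gamma$ is at least the smallest eigenvalue $\lambda$ of the covariance matrix.

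Matroid constraints behave differently. Randomized algorithms still obtain ratios that depend only on $\gamma$~\cite{chen,fu}, but the guarantee that Gatmiry and Gomez-Rodriguez~\cite{gatmiry} proved for the greedy algorithm decays with the rank $k$. Feldman and Ward~\cite{feldman} showed that some decay is unavoidable for every $\gamma<1$. Zhang et al.~\cite{zhang} then proved that, for $k \geq 2$, the worst-case ratio of the greedy algorithm is
\begin{equation}\label{eq:one-sided}
\Theta\biggl(\max\biggl\{\frac{\gamma}{k},\ \frac{\gamma^2}{1+\sqrt{\gamma(1-\gamma)k}}\biggr\}\biggr)\enspace.
\end{equation}

A constant ratio therefore requires a further restriction on the objective. Bounding the factor by which the marginal value of each individual element can grow is enough~\cite{gatmiry}, but regression objectives need not obey any such bound~\cite{thiery}. They do obey a weaker restriction, due to Thiery and Ward~\cite{thiery}. The \emph{upper submodularity ratio} $\beta \geq 1$ compares the losses from removing elements individually with the loss from removing them together (see~\eqref{eq:beta}), and it is at most $1/\lambda$ for regression. Bounds on $\beta$ improve the guarantees of Residual Random Greedy, local search and exchange algorithms~\cite{fu,thiery}.

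To our knowledge, the effect of $\beta$ on the standard greedy algorithm has not been studied, although the instance of Feldman and Ward points to it. Almost all the value of their optimal solution is lost when one special element is removed. Their function obeys~\eqref{eq:beta} with $\beta=2$, and a smaller $\beta$ limits how quickly such a dependence on one element can build up. Does a small $\beta$ rescue the greedy algorithm, and if not, how much does it help?

Let $\rho(\gamma,\beta,k)$ be the infimum of the approximation ratio of the greedy algorithm over all non-negative monotone $(\gamma,\beta)$-weakly submodular functions and all matroids of rank $k$. We allow $\gamma=0$, which leaves only the restriction on $\beta$. The case $\beta=1$ is the submodular case. Our main theorem covers all other values of $\beta$.

\begin{theorem}\label{thm:main}
Fix $\beta>1$ and $\varepsilon\in(0,1)$. For every $\gamma\in[0,1-\varepsilon]$ and integer $k\geq 2$,
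\[
\rho(\gamma,\beta,k)=
\begin{cases}
\Theta\biggl(\max\biggl\{\dfrac{\gamma^{(\beta+1)/2}}{\sqrt{k}},\ \dfrac{\gamma}{k^{1-\beta/(\beta^2+1)}},\ \dfrac{1}{k^{\beta^2/(\beta+1)}}\biggr\}\biggr) & \text{if $\beta<2$}\enspace,\\[3ex]
\Theta\biggl(\max\biggl\{\dfrac{\gamma^{3/2}}{\sqrt{k}},\ \dfrac{\gamma}{k}\biggr\}\biggr) & \text{if $\beta\geq 2$}\enspace,
\end{cases}
\]
where the hidden constants depend only on $\beta$ and $\varepsilon$.
\end{theorem}

For $\beta<2$, each of the three terms is the largest in some range of $\gamma$. For example, when $\beta=3/2$ they are $\gamma^{5/4}k^{-1/2}$, $\gamma k^{-7/13}$ and $k^{-9/10}$. The first term improves the dependence on $\gamma$ in~\eqref{eq:one-sided}, and the last needs no assumption on $\gamma$. On the other hand, the exponent of $k$ jumps from $0$ to $1/2$ as soon as $\gamma<1<\beta$. Our second theorem shows that this jump already occurs in the application that motivated both parameters. Earlier bounds for forward regression over matroids, in terms of curvatures and principal angles, appear in~\cite{subspace}.

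\begin{theorem}\label{thm:regression}
For every $\lambda\in(0,1)$ and integer $k\geq 3$, the worst-case ratio of the greedy algorithm over matroids of rank $k$ and regression objectives with smallest eigenvalue at least $\lambda$ is
$\Theta\bigl(\lambda/(1+\sqrt{(1-\lambda)k})\bigr)$, where the hidden constants are absolute.
\end{theorem}

All our bad instances use partition matroids with parts of size at most $2$, and none depends on tie-breaking. They build on two earlier ideas. From~\cite{feldman} we take a term that is switched on by an element that the algorithm has made infeasible. From~\cite{zhang} we take the pairing of many valuable elements with decoys, and the use of harmonic means to make groups of elements complementary.

\section{Preliminaries}

\paragraph{Set Functions.}
All set functions $f\colon 2^N\to\mathbb{R}$ in this paper are non-negative and monotone. We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and let $f(T\mid S)\triangleq f(S\cup T)-f(S)$ and $f(u\mid S)\triangleq f(\{u\}\mid S)$. For $S\subseteq T$, define
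\[
\add_f(S,T)\triangleq\sum_{u\in T\setminus S}f(u\mid S)\enspace,\qquad
\rem_f(S,T)\triangleq\sum_{u\in T\setminus S}f(u\mid T-u)\enspace.
\]
We omit $S$ and $T$ when they are clear. Following~\cite{thiery}, $f$ is \emph{$(\gamma,\beta)$-weakly submodular} if, for all $S\subseteq T\subseteq N$,
\begin{align}
\gamma\cdot f(T\mid S)&\leq \add_f(S,T)\enspace,\label{eq:gamma}\\
\rem_f(S,T)&\leq\beta\cdot f(T\mid S)\enspace.\label{eq:beta}
\end{align}
Both inequalities are preserved by non-negative linear combinations. Monotone submodular functions obey them for all $\gamma\leq 1\leq\beta$. Throughout, $\alpha\triangleq\beta-1$, and $X\lesssim Y$ means that $X\leq CY$ for a constant $C$ depending only on $\beta$.

\paragraph{Regression Objectives.}
Let $(\vx_u)_{u\in N}$ be unit vectors whose Gram (covariance) matrix $\Sigma$ has smallest eigenvalue at least $\lambda>0$, and let $\vy$ be a target vector. The regression objective is $f(S)\triangleq\|P_S\vy\|^2$, where $P_S$ is the orthogonal projection onto the span of $(\vx_u)_{u\in S}$. Equivalently, $f(S)=\vb_S^\top\Sigma_S^{-1}\vb_S$, where $b_u=\langle\vx_u,\vy\rangle$. This function obeys~\eqref{eq:gamma} with $\gamma=\lambda$~\cite{das}, and it obeys~\eqref{eq:beta} with $\beta=1/\lambda$~\cite[Theorem~3.1]{thiery}.

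\paragraph{Matroids.}
A matroid over $N$ is a non-empty family of \emph{independent} sets that is closed under taking subsets and has the augmentation property: if $S$ and $T$ are independent and $|S|<|T|$, then $S+u$ is independent for some $u\in T\setminus S$. Its maximal independent sets are its \emph{bases}, and their common size is its \emph{rank} $k$. In a \emph{simplified partition matroid}, $N$ is split into $k$ parts, and a set is independent if it has at most one element in each part.

\paragraph{The Greedy Algorithm.}
The algorithm starts with $S_0=\varnothing$. For $i=1,\dotsc,k$, it sets $S_i=S_{i-1}+u_i$, where $u_i$ maximizes $f(u\mid S_{i-1})$ among the elements $u\notin S_{i-1}$ for which $S_{i-1}+u$ is independent. We write $g_i\triangleq f(u_i\mid S_{i-1})$ and $G\triangleq\sum_{i=1}^k g_i$, and let $O$ be an optimal base. When proving guarantees we assume that $f(\varnothing)=0$, since subtracting $f(\varnothing)$ can only lower the ratio. Then $G=f(S_k)$. The following observation is standard.

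\begin{observation}\label{obs:order}
The elements of $O$ can be ordered as $o_1,\dotsc,o_k$ so that, whenever $i\leq l$, both $o_l$ and $u_l$ lie outside $S_{i-1}$ and have marginal contribution at most $g_i$ to $S_{i-1}$.
\end{observation}
\begin{proof}
For $l=k,\dotsc,1$, use augmentation to choose $o_l\in O\setminus\{o_{l+1},\dotsc,o_k\}$ outside $S_{l-1}$ such that $S_{l-1}+o_l$ is independent. Then $o_l$ and $u_l$ are candidates in every iteration $i\leq l$.
\end{proof}

\section{Approximation Guarantee}\label{sec:guarantee}

In this section, we fix $\beta\in(1,2)$ and prove the positive part of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:guarantee}
For every $\gamma\in[0,1]$,
\[
\rho(\gamma,\beta,k)\gtrsim\max\bigl\{\gamma^{(\beta+1)/2}k^{-1/2},\ \gamma k^{-1+\beta/(\beta^2+1)},\ k^{-\beta^2/(\beta+1)}\bigr\}\enspace.
\]
\end{proposition}

The proof compares a set with its random subsets. Similar averaging was applied to~\eqref{eq:gamma} in~\cite{chen} and to~\eqref{eq:beta} in~\cite{thiery}. Roughly speaking, the next lemma says that the value of a set grows at most like the $\beta$-th power of its size, while the value that depends on a single element grows at most like the $\alpha$-th power.

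\begin{lemma}\label{lem:sampling}
Let $f$ obey~\eqref{eq:beta}, let $S$ and $T$ be disjoint, and let $1\leq j\leq m=|T|$. Denote by $R_l$ a uniformly random subset of $T$ of size $l$.
\begin{enumerate}
\item[(a)] $f(T\mid S)\lesssim(m/j)^\beta\cdot\mathbb{E}[f(R_j\mid S)]$. In particular, $f(T\mid S)\lesssim m^\beta\cdot\max_{u\in T}f(u\mid S)$.
\item[(b)] For every $o\notin S\cup T$, $f(T+o\mid S)\lesssim(m/j)^\alpha\cdot\bigl(f(T\mid S)+\mathbb{E}[f(R_j+o\mid S)]\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta\in\{\alpha,\beta\}$ and $l\geq2$, we have $\ln\frac{l}{l-\theta}\leq\frac{\theta}{l}+\frac{\theta^2}{l(l-\theta)}$. The last terms have a bounded sum, so
\begin{equation}\label{eq:product}
\prod_{l=j+1}^m\frac{l}{l-\theta}\lesssim(m/j)^\theta\enspace.
\end{equation}
For (a), let $e_l=\mathbb{E}[f(R_l\mid S)]$. Deleting a random element of $R_l$ gives a set distributed like $R_{l-1}$. Hence, the expectation of~\eqref{eq:beta} for the pair $S\subseteq S\cup R_l$ reads $l(e_l-e_{l-1})\leq\beta e_l$. For $l\geq2$ this gives $e_l\leq\frac{l}{l-\beta}e_{l-1}$, and~\eqref{eq:product} applies.

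For (b), let $e_l=\mathbb{E}[f(R_l+o\mid S)]$, and use~\eqref{eq:beta} for the pair $S\subseteq S\cup R_l+o$. By monotonicity, the expected loss from removing $o$ is at least $e_l-f(T\mid S)$. Thus,
\[
e_l-f(T\mid S)+l(e_l-e_{l-1})\leq\beta e_l\enspace.
\]
For $e'_l=e_l+f(T\mid S)/\alpha$, this is equivalent to $e'_l\leq\frac{l}{l-\alpha}e'_{l-1}$, and~\eqref{eq:product} applies again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guarantee}]
We begin with the third term. Let $R$ be a uniformly random subset of $O$ of size $j=\lceil k^{1/(\beta+1)}\rceil$, and let $i$ be the smallest index with $o_i\in R$. By Observation~\ref{obs:order} and Lemma~\ref{lem:sampling}(a),
\[
f(R)\leq G+f(R\mid S_{i-1})\lesssim G+j^\beta g_i\leq G+j^\beta\sum_{l\colon o_l\in R}g_l\enspace.
\]
Therefore $\mathbb{E}[f(R)]\lesssim(1+j^{\beta+1}/k)G\lesssim G$. A second use of Lemma~\ref{lem:sampling}(a) gives $f(O)\lesssim(k/j)^\beta G\leq k^{\beta^2/(\beta+1)}G$.

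For the other two terms, assume that $\gamma>0$, and consider any integers $1\leq j\leq\tau\leq k$. Choose $0\leq t<\tau$ with $g_{t+1}\leq G/\tau$. By~\eqref{eq:gamma} and Observation~\ref{obs:order},
\[
\gamma\cdot(f(O)-G)\leq\gamma\cdot f(O\mid S_t)\leq\frac{kG}{\tau}+\sum_{i=1}^t f(o_i\mid S_t)\enspace.
\]
Fix $i\leq t$ with $o_i\notin S_t$, and let $T=S_t\setminus S_{i-1}$. Every element of $T+o_i$ has marginal contribution at most $g_i$ to $S_{i-1}$. By~\eqref{eq:gamma} and Lemma~\ref{lem:sampling}(a), every $U\subseteq T+o_i$ of size at most $j+1$ satisfies $f(U\mid S_{i-1})\lesssim g_i\cdot\min\{j/\gamma,j^\beta\}$. Lemma~\ref{lem:sampling}(b), with sample size $\min\{j,|T|\}$, now yields
\[
f(o_i\mid S_t)\leq f(T+o_i\mid S_{i-1})\lesssim(\tau/j)^\alpha\cdot\bigl(G+g_i\cdot\min\{j/\gamma,j^\beta\}\bigr)\enspace.
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:master}
\gamma\cdot f(O)\lesssim\Bigl[\frac{k}{\tau}+\Bigl(\frac{\tau}{j}\Bigr)^{\alpha}\bigl(\tau+\min\{j/\gamma,j^\beta\}\bigr)\Bigr]\cdot G\enspace.
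\end{equation}

Take $\tau=\lceil k^{\beta/(\beta^2+1)}\rceil$ and $j=\lceil\tau^{1/\beta}\rceil$. Since $2+\alpha^2/\beta=(\beta^2+1)/\beta$, the bracket in~\eqref{eq:master} is $\lesssim k/\tau+\tau^{1+\alpha^2/\beta}\lesssim k^{1-\beta/(\beta^2+1)}$. This gives the second term.

The first term exceeds the second only when $\gamma>k^{-\alpha/(\beta^2+1)}$, which implies $\gamma^{\beta+1}k\geq1$. In that case, take $\tau=\lceil\sqrt{\gamma^\alpha k}\rceil$ and $j=\lceil\gamma\tau\rceil$. Then $\gamma\tau\geq1$, so $j\leq2\gamma\tau$, and the bracket is $\lesssim k/\tau+\gamma^{-\alpha}\tau\lesssim\gamma^{-\alpha/2}\sqrt{k}$. This gives the first term.
\end{proof}

\section{Bad Instance}\label{sec:bad}

We keep $\beta\in(1,2)$ fixed, and construct one family of instances that matches all three terms of Proposition~\ref{prop:guarantee}. Its parameter $K$ plays the role of $1/\gamma$.

\begin{proposition}\label{prop:bad}
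There is a constant $C_0\geq1$, depending only on $\beta$, with the following property. For every real $K\geq1$ and integer $k\geq3$, there are a $(\frac{1}{C_0K},\beta)$-weakly submodular function and a simplified partition matroid of rank $k$ on which the ratio of the greedy algorithm is
\[
\lesssim\max\bigl\{K^{-(\beta+1)/2}k^{-1/2},\ K^{-1}k^{-1+\beta/(\beta^2+1)},\ k^{-\beta^2/(\beta+1)}\bigr\}\enspace.
\]
\end{proposition}

Let $Q\triangleq4/\alpha>4$ and $m\triangleq\lfloor k/3\rfloor$, and define
\begin{align*}
t&\triangleq\bigl\lceil\max\{\sqrt{m/K^\alpha},\ m^{\beta/(\beta^2+1)}\}\bigr\rceil\enspace,&
\ell&\triangleq\bigl\lceil\min\{m^{\beta/(\beta+1)},\ Kt\}\bigr\rceil\enspace,\\
j&\triangleq\bigl\lceil\max\{t/K,\ t^{1/\beta}\}\bigr\rceil\enspace,&
c&\triangleq(t/j)^\alpha\enspace.
\end{align*}
Since $\frac{1}{\beta+1}\leq\frac{\beta}{\beta^2+1}\leq\frac12\leq\frac{\beta}{\beta+1}$ and $c\geq\frac12\min\{K^\alpha,t^{\alpha^2/\beta}\}$, these values satisfy
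\begin{equation}\label{eq:parameters}
j\leq t\leq\ell\leq\min\{m,2Kt\}\enspace,\qquad c\geq1\enspace,\qquad m\leq\min\{t^{\beta+1},\ K^\alpha t^2,\ 2ct^2\}\enspace.
\end{equation}

The ground set consists of five disjoint sets: $A$ and $A'$ of size $t$, $Z$ and $Z'$ of size $\ell$, and $B$ of size $k-t-\ell\geq m$. The matroid has $t$ parts that match $A$ with $A'$, $\ell$ parts that match $Z$ with $Z'$, and a singleton part for each element of $B$. The elements of $A'\cup Z'$ are decoys. The greedy algorithm will output $A'\cup Z'\cup B$, while $A\cup Z\cup B$ will be much more valuable.

To define the objective, we use the following functions of a set $S$:
\[
x\triangleq Q+|S\cap(A\cup B)|\,,\quad a\triangleq Q+|S\cap A|\,,\quad z\triangleq Q+|S\cap Z|\,,\quad n\triangleq|S\cap(B\cup Z')|\enspace.
\]
The \emph{smooth minimum} of positive numbers is $\smin(M_1,\dotsc,M_r)\triangleq(\sum_i1/M_i)^{-1}$. It lies between $\frac1r\min_iM_i$ and $\min_iM_i$. Let
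\[
F\triangleq\smin\Bigl(\frac{x^\beta}{\ell},\ \frac{Kxa^\alpha}{\ell},\ \frac{Kx}{t},\ Kca,\ z^\beta,\ Kz\Bigr)\enspace,\qquad H\triangleq\smin\Bigl(\frac{x}{t},\ ca\Bigr)\enspace.
\]
We also need two non-decreasing sequences,
\[
p(n)\triangleq\frac1j\sum_{i=1}^{\min\{n,3j\}}\min\{1,i/j\}^\alpha\enspace,\qquad
\varphi(n)\triangleq
\begin{cases}
0&\text{if $n\leq2j$}\enspace,\\
(n-2j)/j&\text{if $2j\leq n\leq3j$}\enspace,\\
\bigl(\frac{\min\{n,3t\}+1}{3j+1}\bigr)^\alpha&\text{if $n\geq3j$}\enspace.
\end{cases}
\]
The objective is
\begin{equation}\label{eq:f}
f(S)\triangleq F(S)+h(S)+\frac{3Q^2}{t}\,|S\cap A'|+\frac{2Q^2}{\ell}\,|S\cap Z'|\enspace,
\end{equation}
where
\begin{equation}\label{eq:h}
h(S)\triangleq Q\cdot p(n)+\frac{\min\{n,3t\}}{t}+\frac{|S\cap A|}{t}+\ind[S\cap A\neq\varnothing]\cdot\Bigl(\varphi(n)+\frac{H(S)}{Q^2}\Bigr)\enspace.
\end{equation}
Every term in~\eqref{eq:f} and~\eqref{eq:h} is non-negative and monotone. We call the last term of~\eqref{eq:h} the \emph{switch term}.

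The function $F$ carries the value of the good base, but its marginal contributions can be too small for~\eqref{eq:gamma}. The function $h$ supplies the missing ones. At every set, either the elements of $A\cup B$ have marginal contribution $\gtrsim1/t$, or the elements of $A$ have marginal contribution $\gtrsim c$. The greedy algorithm reaches the second situation only after it has made $A$ infeasible. The sequences $p$ and $\varphi$ make the transition gradual enough for~\eqref{eq:beta}.

Lemmas~\ref{lem:f-beta} and~\ref{lem:f-gamma} below show that $f$ is $(\frac1{C_0K},\beta)$-weakly submodular. We first derive the proposition from them.

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
If $S\subseteq A'\cup Z'$, then $F(u\mid S)\leq(Q+1)^\beta/\ell<2Q^2/\ell$ for every element $u$, and $F(u\mid S)=0$ for $u\in A'\cup Z'$. If moreover $S\subseteq A'$, then $h(u\mid S)\leq(Q+1)/t$, because $p(1)=j^{-\beta}\leq1/t$, $\varphi(0)=0$ and $H(S+u)\leq(Q+1)/t$. In this case every $u\notin A'$ has $f(u\mid S)\leq(2Q^2+Q+1)/t<3Q^2/t$. Hence, the algorithm first selects all of $A'$, which makes $A$ infeasible.

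Next, suppose that $A'\subseteq S\subsetneq A'\cup Z'$. With respect to $h$, the elements of $Z'\setminus S$ and of $B$ have equal marginal contributions, and those of $Z$ have none. The last term of~\eqref{eq:f} therefore makes the elements of $Z'\setminus S$ strictly best. The algorithm selects all of $Z'$, and finally all of $B$. On its output, $F\leq z^\beta\leq Q^2$ and $h\leq3Q+3$, so the output has value at most $7Q^2$.

On the other hand,
\[
f(A\cup Z\cup B)\geq\frac16\min\Bigl\{\frac{m^\beta}{\ell},\ \frac{Kmt^\alpha}{\ell},\ \frac{Km}{t},\ Kct,\ \ell^\beta,\ K\ell\Bigr\}\enspace.
\]
We claim that each entry is at least $V/2$, where $V\triangleq\min\{Km/t,\ m^{\beta^2/(\beta+1)}\}$. We use~\eqref{eq:parameters} throughout. For the first two entries, $\ell\leq2m^{\beta/(\beta+1)}\leq2t^\beta$. The third is immediate, and the fourth follows from $m\leq2ct^2$. For the fifth, $(Kt)^\beta\geq K\cdot K^\alpha t\geq Km/t$. For the sixth, both $m^{\beta/(\beta+1)}$ and $Kt$ are at least $m/t$. This proves the claim. The proposition follows since
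\[
Km/t\geq\tfrac12\min\bigl\{K^{(\beta+1)/2}\sqrt m,\ Km^{1-\beta/(\beta^2+1)}\bigr\}\enspace.\qedhere
\]
\end{proof}

The analysis of $f$ uses a general property of smooth minima. A \emph{counter} is a set function $y(S)=Q+|S\cap Y|$ for some $Y\subseteq N$, and we say that $y$ \emph{counts} the elements of $Y$. A \emph{monomial} is a positive multiple of a product $\prod_yy^{d_y}$ of counters, where $d_y\geq0$ and $\sum_yd_y\leq\beta$. Both $F$ and $H$ are smooth minima of monomials.

\begin{lemma}\label{lem:smin}
Let $E=\smin(M_1,\dotsc,M_r)$ for $r\leq6$ monomials, and let $S\subseteq T$.
\begin{enumerate}
\item[(a)] $\rem_E(S,T)\leq\beta\cdot E(T\mid S)$.
\item[(b)] Let $M$ be a monomial of $E$ of smallest value at $S$, and let $y$ be a counter with exponent at least $1$ in $M$. If $E(T)\leq L\cdot M(S)\cdot y(T)/y(S)$ for some $L\geq1$, then $E(T\mid S)\leq96L\cdot\add_E(S,T)$.
\end{enumerate}
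\end{lemma}
\begin{proof}
Let $d_{iy}$ be the exponent of $y$ in $M_i$. For $\theta\geq\beta$ and any sets $U$ and $U'$, the weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\frac{M_i(U')}{M_i(U)}\leq1+\sum_y\frac{d_{iy}}{\theta}\biggl[\Bigl(\frac{y(U')}{y(U)}\Bigr)^\theta-1\biggr]\enspace.
\end{equation}

To prove (a), let $w_i=E(T)/M_i(T)$. These weights sum to $1$. For $u\in T\setminus S$,
\[
\frac{E(u\mid T-u)}{E(T)}\leq\frac{E(T)}{E(T-u)}-1=\sum_iw_i\Bigl(\frac{M_i(T)}{M_i(T-u)}-1\Bigr)\leq\sum_iw_i\sum_{y\text{ counts }u}\frac{d_{iy}}{y(T)-2}\enspace.
\]
The last step uses~\eqref{eq:amgm} with $\theta=2$ and the bound $\frac{2s-1}{2(s-1)^2}\leq\frac1{s-2}$ for $s>2$. Let $\sigma_y=y(S)/y(T)$. Summing over $u$ gives
\[
\frac{\rem_E}{E(T)}\leq\sum_{i,y}w_id_{iy}(1-\sigma_y)\Bigl(1+\frac{2}{y(T)-2}\Bigr)\leq\sum_{i,y}w_id_{iy}(1-\sigma_y)(1+\alpha\sigma_y)\leq\sum_{i,y}w_id_{iy}(1-\sigma_y^\beta)\enspace.
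\]
Here the second inequality holds since $\frac2{y(T)-2}\leq\frac4{y(T)}=\frac{\alpha Q}{y(T)}\leq\alpha\sigma_y$, and the third since $\alpha(1-\sigma_y)\leq1-\sigma_y^\alpha$. On the other hand, a harmonic mean is at most the corresponding arithmetic mean, so~\eqref{eq:amgm} with $\theta=\beta$ gives
\[
\frac{E(S)}{E(T)}=\Bigl(\sum_iw_i\frac{M_i(T)}{M_i(S)}\Bigr)^{-1}\leq\sum_iw_i\frac{M_i(S)}{M_i(T)}\leq1-\frac1\beta\sum_{i,y}w_id_{iy}(1-\sigma_y^\beta)\enspace.
\]
The last two displays imply (a).

To prove (b), let instead $w_i=E(S)/M_i(S)$. For $u\in T\setminus S$,
\[
\frac{E(u\mid S)}{E(S)}\geq1-\frac{E(S)}{E(S+u)}=\sum_iw_i\Bigl(1-\frac{M_i(S)}{M_i(S+u)}\Bigr)\geq\sum_iw_i\sum_{y\text{ counts }u}\frac{d_{iy}}{2y(S)}\enspace,
\]
by~\eqref{eq:amgm} with $\theta=2$ and the bound $\frac{2s+1}{2(s+1)^2}\geq\frac1{2s}$ for $s\geq2$. Let $v_y=y(T)/y(S)-1$ and $W=\sum_{i,y}w_id_{iy}v_y$. Summing over $u$ gives $\add_E\geq E(S)\cdot W/2$. Moreover,
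\[
\frac{E(S)}{E(T)}=\sum_iw_i\prod_y(1+v_y)^{-d_{iy}}\geq1-W\enspace.
\]
If $W\leq1/2$, then $E(T\mid S)\leq2W\cdot E(S)\leq4\add_E$. Otherwise, consider the monomial $M$ and the counter $y$ from the statement. The weight of $M$ is at least $1/6$, so $M(S)\leq6E(S)$ and $1+v_y\leq2W+6W$. Hence, $E(T)\leq48L\cdot E(S)\cdot W\leq96L\cdot\add_E$.
\end{proof}

We next record the properties of $p$ and $\varphi$ that we need. For a sequence $q$, let $q'(n)\triangleq q(n)-q(n-1)$ for $n\geq1$, and let $q'(0)\triangleq0$.

\begin{observation}\label{obs:sequences}
The sequences $p$ and $\varphi$ have increments at most $1/j$ and are constant for $n\geq3t$. Furthermore:
\begin{enumerate}
\item[(a)] For $n_0\leq n$, the quantity $\beta(p(n)-p(n_0))-(n-n_0)p'(n)$ is non-negative. It is at least $\frac{\alpha(n-n_0)}{2j}$ if $2j<n\leq3j$.
\item[(b)] The sequence $\varphi$ is concave for $n\geq2j$, obeys $n\varphi'(n)\leq\alpha\varphi(n)$ for $n>3j$, and has $\varphi(3t)\geq3c/4$.
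\end{enumerate}
\end{observation}
\begin{proof}
Part (a) is clear if $n>3j$ or $n=n_0$. Otherwise, the convexity of $p$ on $[0,3j]$ gives $p(n)-p(n_0)\geq(n-n_0)p(n)/n$. For $n\leq j$, we have $p(n)\geq n^\beta/(\beta j^\beta)$, and so $\beta p(n)/n\geq p'(n)$. For $j<n\leq3j$, we have $p(n)\geq\frac1\beta+\frac{n-j}j$, and so $\beta p(n)/n\geq p'(n)+\alpha(\frac1j-\frac1n)$. This proves (a).

After $3j$, the increments of $\varphi$ are non-increasing and at most $\alpha/(3j+1)\leq1/j$. The rest of (b) follows from $n((n+1)^\alpha-n^\alpha)\leq\alpha n^\alpha$ and $\frac{3t+1}{3j+1}\geq\frac{3t}{4j}$.
\end{proof}

In the next two proofs, we fix $S\subseteq T$ and write $n_0=n(S)$ and $n=n(T)$.

\begin{lemma}\label{lem:f-beta}
The function $f$ defined by~\eqref{eq:f} obeys~\eqref{eq:beta}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smin}(a), it suffices to consider $h$. Call $\beta\cdot E(T\mid S)-\rem_E(S,T)$ the \emph{slack} of a function $E$, and note that slack is additive. The first three terms of~\eqref{eq:h} have non-negative slack. In addition:
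\begin{enumerate}
\item[(i)] If $n\leq3j$, the slack of $Q\cdot p$ is at least $(n-n_0)\varphi'(n)$, by Observation~\ref{obs:sequences}(a).
\item[(ii)] If $n\leq3t$, the slack of $\min\{n,3t\}/t$ is $\alpha(n-n_0)/t$.
\end{enumerate}
If $T\cap A=\varnothing$, the switch term vanishes on all subsets of $T$. Two cases remain.

\paragraph{Case 1: \boldmath$S\cap A\neq\varnothing$ or $|T\cap A|\geq2$.}
The indicator in~\eqref{eq:h} equals $1$ on $T$, and on $T-u$ for every $u\in T\setminus S$. Thus, the slack of the switch term is at least that of $\varphi+H/Q^2$. The slack of $H$ is non-negative by Lemma~\ref{lem:smin}(a). It remains to pay for $\rem_\varphi=(n-n_0)\varphi'(n)$. If $n\leq3j$, we use (i). If $n>3j$, then $\rem_\varphi\leq\varphi(n)-\varphi(n_0)$. For $n_0\geq2j$ this follows from concavity, and for $n_0<2j$ it follows from $\varphi(n_0)=0$ and $n\varphi'(n)\leq\alpha\varphi(n)$.

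\paragraph{Case 2: \boldmath$S\cap A=\varnothing$ and $|T\cap A|=1$.}
The switch term is zero on $S$, and removing the element of $T\cap A$ loses all of it. Its slack is therefore at least
\[
\alpha\varphi(n)-(n-n_0)\varphi'(n)-X\enspace,\qquad\text{where}\quad X\triangleq\frac1{Q^2}\sum_{u\in(T\setminus S)\cap B}H(u\mid T-u)\enspace.
\]
Suppose that $n\leq3t$. The second term is paid for by (i) if $n\leq3j$, and by $\alpha\varphi(n)$ otherwise. An element of $B$ changes $H$ by at most $1/t$, so $X\leq(n-n_0)/(Q^2t)$, which is paid for by (ii).

Suppose now that $n>3t$. Then $\varphi'(n)=0$, and Lemma~\ref{lem:smin}(a) gives
\[
X\leq\frac{\beta H(T)}{Q^2}\leq\frac{2c(Q+1)}{Q^2}\leq\frac{3c}{Q}=\alpha\cdot\frac{3c}4\leq\alpha\varphi(n)\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:f-gamma}
The function $f$ defined by~\eqref{eq:f} obeys $f(T\mid S)\lesssim K\cdot\add_f(S,T)$.
\end{lemma}
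\begin{proof}
The last two terms of~\eqref{eq:f} are linear, so it suffices to bound $F(T\mid S)$ and $h(T\mid S)$. Let $\Delta x=x(T)-x(S)$ and $\Delta a=a(T)-a(S)$. We first claim that
\begin{equation}\label{eq:helper}
\add_h\gtrsim\min\{\Delta x/t,\ c\cdot\Delta a\}\enspace.
\end{equation}
If $n_0<3t$, then $h(u\mid S)\geq1/t$ for every $u\in(A\cup B)\setminus S$. If $n_0\geq3t$ and $S\cap A=\varnothing$, then $h(u\mid S)\geq3c/4$ for every $u\in A$. Finally, if $S\cap A\neq\varnothing$, then $h(u\mid S)\geq H(u\mid S)/Q^2$. The derivative of $\smin(X,Y)$ in $X$ is $(Y/(X+Y))^2$, which is at least $1/9$ while $X\leq2Y$, and one element cannot double a counter. Hence, if $x(S)/t\leq c\cdot a(S)$, then $H(u\mid S)\geq1/(9t)$ for every $u\in(A\cup B)\setminus S$. Otherwise, $H(u\mid S)\geq c/9$ for every $u\in A\setminus S$. This proves~\eqref{eq:helper}.

\paragraph{Bounding \boldmath$F(T\mid S)$.}
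If $x(T)\geq2x(S)$ and $a(T)\geq2a(S)$, then the third and fourth monomials of $F$ give $F(T)\leq2K\min\{\Delta x/t,\ c\cdot\Delta a\}\lesssim K\cdot\add_h$. Otherwise, we verify the hypothesis of Lemma~\ref{lem:smin}(b) with $L=4K$. Let $M$ be a monomial of $F$ of smallest value at $S$.
\begin{itemize}
\item If $M$ is $Kx/t$, $Kca$ or $Kz$, the hypothesis follows from $F(T)\leq M(T)$.
\item If $M=z^\beta$, then $F(T)\leq Kz(T)\leq K\cdot M(S)\cdot z(T)/z(S)$.
\item If $M$ is one of the first two monomials and $a(T)<2a(S)$, note that $M(S)\geq x(S)a(S)^\alpha/\ell$, since $a\leq x$ and $K\geq1$. Thus, $F(T)\leq Kx(T)a(T)^\alpha/\ell\leq2K\cdot M(S)\cdot x(T)/x(S)$.
\item If $M=x^\beta/\ell$ and $x(T)<2x(S)$, then $F(T)\leq M(T)\leq4M(S)$.
\item If $M=Kxa^\alpha/\ell$ and $x(T)<2x(S)$, then $F(T)\leq2Kx(S)/t\leq2(\ell/t)M(S)\leq4K\cdot M(S)$.
\end{itemize}

\paragraph{Bounding \boldmath$h(T\mid S)$.}
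If $n_0\geq3t$, then $p$, $\varphi$ and $\min\{n,3t\}/t$ do not increase from $S$ to $T$. Otherwise, each increases by at most $(n-n_0)/j\leq K(n-n_0)/t\leq K\cdot\add_h$. The term $|S\cap A|/t$ is linear. It remains to bound the increase of the switch term, and we may assume that $T\cap A\neq\varnothing$.

If $S\cap A\neq\varnothing$, this increase is $\varphi(n)-\varphi(n_0)+H(T\mid S)/Q^2$. Both monomials of $H$ are linear, so Lemma~\ref{lem:smin}(b) applies with $L=1$ and gives $H(T\mid S)\leq96\add_H\leq96Q^2\add_h$.

If $S\cap A=\varnothing$, the increase is $\varphi(n)+H(T)/Q^2$. Any single element of $T\cap A$ shows that $\add_h\geq\varphi(n_0)+H(S)/Q^2$, so we only need to bound $H(T)$. When $n_0\geq3t$, we have
\[
H(T)\leq c(Q+\Delta a)\leq(Q+1)c\cdot\Delta a\lesssim\add_h\enspace.
\]
When $n_0<3t$, we have $x(S)/t\leq Q+3\leq2c\cdot a(S)$, and so $x(S)/t\leq3H(S)$. Therefore $H(T)\leq x(T)/t\leq3H(S)+\Delta x/t\lesssim\add_h$.
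\end{proof}

\section{Regression Objectives}\label{sec:regression}

Proposition~\ref{prop:bad} applies when $\gamma\leq1/C_0$. For larger $\gamma$, our bad instances come from regression. In this section and the next, we use the matroid of Section~\ref{sec:bad} without $Z$ and $Z'$. That is, for an integer $1\leq t\leq k/2$, there are $t$ parts matching $A$ with $A'$, and $m=k-t$ singleton parts forming $B$.

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
We begin with the bad instance. Note that $m\geq2$, and let $\mu=(1-\lambda)t$. Let $\vv\in\mathbb{R}^{A\cup B}$ equal $\sqrt{1-\lambda}$ on $A$ and $\sqrt{\mu/m}$ on $B$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $B$ and sum to zero. On $A\cup B$, set
\[
\Sigma=\lambda I+\vv\vv^\top+\frac{m(1-\lambda)-\mu}{m-1}\cdot\Pi\enspace,
\]
and extend $\Sigma$ by an identity block on $A'$. This matrix has unit diagonal, and $\Sigma\succeq\lambda I$ because $t\leq m$. It is therefore the Gram matrix of linearly independent unit vectors, and we can choose $\vy$ so that $\vb$ equals $0$ on $A$, $1$ on $B$ and $\sqrt2$ on $A'$.

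While $S\subseteq A'$, the marginal contributions of the elements of $A$, $B$ and $A'\setminus S$ are $0$, $1$ and $2$, respectively. Hence, the greedy algorithm outputs $A'\cup B$. Since $\Pi$ annihilates both $\vb$ and $\vv$, it does not affect $f(B)$ or $f(A\cup B)$, and the Sherman--Morrison formula gives
\[
f(A'\cup B)=2t+\frac m{\lambda+\mu}\enspace,\qquad f(A\cup B)=\frac m\lambda\Bigl(1-\frac{\mu}{\lambda+2\mu}\Bigr)\geq\frac m{2\lambda}\enspace.
\]
The ratio is thus at most $2\lambda(\frac{2t}m+\frac1{\lambda+\mu})$. If $(1-\lambda)k\geq16$, we take $t=\lfloor\sqrt{k/(1-\lambda)}\rfloor\leq k/4$ and get $O(\lambda/\sqrt{(1-\lambda)k})$. Otherwise, we take $t=1$ and get at most $4\lambda$.

We turn to the guarantee, for an arbitrary instance. Let $\vr_i=\vy-P_{S_i}\vy$. For $u\notin S_i$,
\[
f(u\mid S_i)=\frac{\langle\vx_u,\vr_i\rangle^2}{\|\vx_u-P_{S_i}\vx_u\|^2}\enspace,
\]
and the denominator lies in $[\lambda,1]$. In particular, $\langle\vx_u,\vr_i\rangle^2\leq f(u\mid S_i)$ and $\|P_{S_i}\vx_u\|^2\leq1-\lambda$.

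Let $\tau=\min\{k,\lceil\sqrt{k/(1-\lambda)}\rceil\}$, and choose $0\leq t<\tau$ with $g_{t+1}\leq G/\tau$. Write $\vw=P_{S_t\cup O}\vy-P_{S_t}\vy$ as $\sum_{u\in S_t\cup O}\xi_u\vx_u$. Then $\lambda\|\xi\|^2\leq\|\vw\|^2=f(O\mid S_t)$ and $\|\vw\|^2=\sum_{o\in O\setminus S_t}\xi_o\langle\vx_o,\vr_t\rangle$. The Cauchy--Schwarz inequality gives the bound, used also in~\cite{das},
\[
\lambda\cdot f(O\mid S_t)\leq\sum_{o\in O\setminus S_t}\langle\vx_o,\vr_t\rangle^2\enspace.
\]
By Observation~\ref{obs:order}, the term of $o_i$ is at most $G/\tau$ when $i>t$. When $i\leq t$, the vector $\vr_{i-1}-\vr_t$ lies in the range of $P_{S_t}$ and has squared norm at most $G$. The term of $o_i$ is then at most $(\sqrt{g_i}+\sqrt{(1-\lambda)G})^2\leq2g_i+2(1-\lambda)G$. Altogether,
\[
\lambda\cdot(f(O)-G)\leq\Bigl(\frac k\tau+2+2(1-\lambda)\tau\Bigr)G=O\bigl(1+\sqrt{(1-\lambda)k}\bigr)\cdot G\enspace.\qedhere
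\]
\end{proof}

\section{Completing the Proof}

The last ingredient is a bad instance for $\beta\geq2$. It is a variant of the instances in~\cite{zhang}, chosen so that~\eqref{eq:beta} is easy to check.

\begin{lemma}\label{lem:large-beta}
For every real $K\geq1$ and integer $k\geq2$, $\rho(\frac1{4K},2,k)=O(\max\{K^{-3/2}k^{-1/2},\ (Kk)^{-1}\})$.
\end{lemma}
\begin{proof}
Use the matroid of Section~\ref{sec:regression} with $t=\min\{\lfloor k/2\rfloor,\lceil\sqrt{k/K}\rceil\}$. Write $q=|S\cap A|$ and $s=|S\cap B|$, and let
\[
f(S)=2|S\cap A'|+\min\{s,t\}+J(S)\enspace,\qquad J(S)=K\cdot\smin(Ktq,\ s)\enspace,
\]
where $J=0$ if $qs=0$. The greedy algorithm selects $A'$ and then $B$, for a value of $3t$. Meanwhile, $f(A\cup B)\geq\frac K2\min\{Kt^2,k-t\}=\Omega(Kk)$. This gives the stated ratio.

The first two terms of $f$ are submodular. The function $J$ is monotone and concave in each of $q$ and $s$, so each of $A$ and $B$ contributes at most $J(T\mid S)$ to $\rem_J(S,T)$. Thus, $f$ obeys~\eqref{eq:beta} with $\beta=2$.

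For~\eqref{eq:gamma}, it suffices to show that $J(T\mid S)\leq3K\cdot\add_f$. Let $(q_0,s_0)$ and $(q,s)$ be the counts of $S$ and $T$, and assume that $q\geq1$. The function $\smin(X,Y)$ is jointly concave. Increasing one argument by $\delta$ increases it by $\delta\cdot\frac{X+Y}{X+Y+\delta}$ times the corresponding partial derivative. If $q_0\geq1$, then $\delta\leq X+Y$ for each element, and so $J(T\mid S)\leq2\add_J$.

If $q_0=0$, each element of $A$ has marginal contribution at least $K\min\{s_0,t\}/2$. For $s_0\geq t$, this gives $J(T)\leq K^2tq\leq2K\cdot\add_f$. For $s_0<t$, each element of $B\setminus S$ has marginal contribution $1$, and so $J(T)\leq Ks_0+K(s-s_0)\leq(2+K)\add_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound on $\rho$ is Proposition~\ref{prop:guarantee} when $\beta<2$. When $\beta\geq2$, it follows from the bound~\eqref{eq:one-sided} of~\cite[Theorem~1.1]{zhang}, since $\gamma^{3/2}/\sqrt k$ exceeds $\gamma/k$ only if $\gamma k>1$.

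For the upper bound, let $C_0$ be the constant of Proposition~\ref{prop:bad} if $\beta<2$, and let $C_0=4$ otherwise. If $0<\gamma\leq1/C_0$, apply Proposition~\ref{prop:bad} or Lemma~\ref{lem:large-beta} with $K=1/(C_0\gamma)$. If $\gamma=0$, let $K\to\infty$ in the same statements. If $1/C_0<\gamma\leq1-\varepsilon$, it suffices to show that $\rho=O(k^{-1/2})$. This follows from Theorem~\ref{thm:regression} with $\lambda=\max\{1-\varepsilon,1/\beta\}$, since the resulting regression objective is $(\gamma,\beta)$-weakly submodular. Proposition~\ref{prop:bad} and Theorem~\ref{thm:regression} exclude $k=2$, but in the cases where we use them, the claim for $k=2$ follows from $\rho\leq1$.
\end{proof}

\end{document}
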